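# Sufficient Representation Learning with Lipschitz Maps: A Sharp Law for Dimension, Stability and Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient representation learning via mutual information seeks a low-dimensional, uniformly distributed function of the predictor that retains all information about the response. We determine how well this can be done by a $k$-dimensional map with Lipschitz constant $L$, with no restriction on how the map is decoded. Below the intrinsic dimension $d_0$, the smallest excess risk has exact order $L^{-k}$. At the intrinsic dimension, the minimax excess risk has exact order $L^{-d_0}n^{-2\beta/(2\beta+d_X)}$, jointly in $L$ and the sample size $n$. This holds in the Hölder model with $\beta\ge1$, uniform design and $d_Y+d_0\le d_X$. The upper bounds come from an amplification theorem: raising the Lipschitz constant of any uniformized representation by a factor $K$ allows its information loss to be divided by a multiple of $K^k$, without using the responses. The lower bounds combine a measure-theoretic Borsuk–Ulam inequality with a percolation argument. We also show that the uniformity requirement can nearly double the dimension needed for sufficiency.

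**Keywords:** Borsuk–Ulam theorem; intrinsic dimension; minimax rates; mutual information; representation learning; sufficient dimension reduction

## 1. Introduction

A representation $R(X)$ of a predictor $X$ is sufficient for a response $Y$ if $X$ and $Y$ are independent given $R(X)$. Two questions are basic to learning such a representation. How much information must be lost when $R$ has too few coordinates? How little can be lost when it has enough coordinates but is learned from $n$ observations? We answer both questions for the criterion of Zheng, Lin and Huang (2022). Both answers are governed by the Lipschitz constant of $R$.

The problem originates in linear sufficient dimension reduction (Li, 1991) and its nonlinear extension (Lee, Li and Chiaromonte, 2013). Deep methods include those of Huang et al. (2024), Chen et al. (2024), Tang and Li (2024), and Xu, Yu and Huang (2025). Zheng, Lin and Huang (2022) maximize the mutual information between $Y$ and $R(X)$ while penalizing the divergence of $R(X)$ from the uniform distribution. For smoothness $\beta\ge1$ and $d_Y+d_0\le d_X$, they bound the excess risk by a multiple of $n^{-\beta/(2\beta+d_X)}$, assuming that every network in their class induces smooth densities. They select the dimension by looking for the point at which the mutual information saturates; see also Gulati et al. (2026). The same information loss is the structural error of conditional generative models built on a representation (Liu, Jiao and Huang, 2026).

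It has long been known that the dimension of a sufficient statistic depends on the regularity required of it. Barankin and Katz (1959) treat smooth statistics, Hipp (1974) treats scalar Lipschitz statistics, and Denny (1964) constructs a continuous scalar statistic that is almost everywhere one-to-one. Kvalheim and Sontag (2024) show that autoencoders can evade topological obstructions outside a set of arbitrarily small measure. The closest quantitative work known to us is Lui et al. (2018), who use the waist inequality (Gromov, 2003) to limit the retrieval precision of a Lipschitz reduction near its worst fiber. They obtain average-case bounds for scalar maps and for a particular class of networks. In general, most fibers can be small (Alpert and Guth, 2015). These results do not give the order of the information loss, which is an average over all fibers.

We obtain three groups of results.

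- We prove that any Lipschitz representation with a square-integrable density can be amplified. If its Lipschitz constant may grow by a factor $K$, an arbitrarily small perturbation multiplies the probability of confusing distant inputs by $(2/K-1/K^2)^k$. Its density changes arbitrarily little.
- We prove a converse, and deduce that the optimal excess risk below the intrinsic dimension is of order $L^{-k}$. This identifies the gap on which dimension selection rests. It also shows that uniformization can raise the required dimension from at most $r+1$ to $2r$.
- We determine the minimax excess risk jointly in $n$ and $L$, without logarithmic factors. No regularity is assumed for the densities induced by the estimator.

Section 2 sets up the problem, Section 3 states the main results, and Section 4 explains the proofs. Section 5 concerns the intrinsic dimension, and Section 6 concludes. Complete proofs are in the supplementary material.

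## 2. Mutual information and Lipschitz representations

Let $X\in\mathcal X=[0,1]^{d_X}$ have density $p_X$. Let $p_x$ be the conditional density of $Y\in[0,1]^{d_Y}$ given $X=x$. Lipschitz constants refer to Euclidean norms, and $\gamma_U$ is the uniform distribution on $[0,1]^k$.

**Assumption 1.** For some $B\ge2$, the densities $p_X$ and $p_x$, $x\in\mathcal X$, take values in $[1/B,B]$. The map $x\mapsto p_x$ is continuous into $L_2$.

### 2.1. Population objective function

Fix $\lambda>0$. The objective of Zheng, Lin and Huang (2022) is
$$\mathbb L(R;\lambda)=-\mathbb I(Y;R(X))+\lambda\,\mathbb D_{\rm KL}(P_R\,\|\,\gamma_U),$$
where $\mathbb I$ is mutual information and $P_R$ is the law of $R(X)$. We define the excess risk by
$$\mathcal E(R)=\mathbb L(R;\lambda)+\mathbb I(Y;X)=\mathbb I(Y;X\mid R(X))+\lambda\,\mathbb D_{\rm KL}(P_R\,\|\,\gamma_U).$$
It vanishes exactly when $R$ is a *uniformized sufficient representation* (USR), that is, when $R$ is sufficient and $P_R=\gamma_U$.

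Let $\mathcal R_k(L)$ be the class of $L$-Lipschitz maps from $\mathcal X$ to $[0,1]^k$, and put
$$\Phi_k(L)=\inf_{R\in\mathcal R_k(L)}\mathcal E(R).$$
The uniformity penalty is what makes the Lipschitz constraint meaningful. Without it, any Lipschitz constant could be reduced by rescaling $R$, at no loss of information.

### 2.2. The collision measure

Given $R(X)$, draw $X'$ from the conditional law of $X$, independently of $X$. We call the law $\Lambda_R$ of $(X,X')$ the *collision measure* of $R$. It does not involve $Y$. For the identity map, $\Lambda_{\rm id}$ is the law of $(X,X)$.

**Lemma 2.1.** *Under Assumption 1, every measurable $R$ satisfies*
$$\frac1{4B}\int\|p_x-p_{x'}\|_2^2\,d\Lambda_R\ \le\ \mathbb I(Y;X\mid R(X))\ \le\ \frac B4\int\|p_x-p_{x'}\|_2^2\,d\Lambda_R .$$

For a Borel set $E\subset\mathcal X$, we write $\rho_{R,E}$ for the density of the measure $P(X\in E,\ R(X)\in\cdot)$, when it exists. We put $\rho_R=\rho_{R,\mathcal X}$.

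## 3. Theoretical results

### 3.1. Amplification

For $K\ge1$, let $\tau_K=2/K-1/K^2$.

**Theorem 3.1 (Amplification).** *Let $1/B\le p_X\le B$, $1\le k<d_X$ and $K\ge1$. Suppose that $F\in\mathcal R_k(L_0)$ and $\rho_F\in L_2$. Then there are ReLU networks $R_j\in\mathcal R_k(KL_0)$, depending only on $F$, $K$ and $p_X$, such that*
$$\|R_j-F\|_\infty\to0,\qquad\|\rho_{R_j}-\rho_F\|_2\to0,\qquad \Lambda_{R_j}\to\tau_K^k\Lambda_F+(1-\tau_K^k)\Lambda_{\rm id}\quad\text{weakly}.$$

**Corollary 1.** *If moreover $P_F=\gamma_U$, then for every response satisfying Assumption 1,*
$$\mathcal E(R_j)\le B^2(2/K)^k\,\mathcal E(F)+o(1).$$
*The remainder is uniform over any family of such responses for which the maps $x\mapsto p_x$ are equicontinuous.*

The factor does not depend on $d_X$ or $d_Y$, and one sequence of networks serves all responses.

### 3.2. Population risk below the intrinsic dimension

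**Definition 1.** The *separation number* $\kappa$ is the largest integer for which there is a continuous map $\sigma:S^{\kappa-1}\to\mathcal X$ with $p_{\sigma(\theta)}\ne p_{\sigma(-\theta)}$ for all $\theta$. If there is no such map, $\kappa=0$.

The Borsuk–Ulam theorem gives $\kappa\le d_X$.

**Theorem 3.2.** *Suppose that Assumption 1 holds and $1\le k<\kappa$. There is a constant $c>0$, depending on $\lambda$, $k$ and the law of $(X,Y)$, such that*
$$\Phi_k(L)\ge cL^{-k},\qquad L\ge1.$$
*If some $F\in\mathcal R_k(L_0)$ has $P_F=\gamma_U$, then*
$$\Phi_k(L)\le B^2\,\mathbb I(Y;X)\,(2L_0/L)^k,\qquad L\ge L_0.$$

For uniform $X$, a coordinate projection serves as $F$, with $L_0=1$. The next assumption describes the regular case in which a USR exists.

**Assumption 2.** There is a USR $R_0\in\mathcal R_{d_0}(L_0)$, $L_0\ge1$, with $p_x=g(\cdot\mid R_0(x))$ for all $x$. At some interior point $x_0$, the map $R_0$ is differentiable with rank $d_0$, and $r\mapsto g(\cdot\mid r)$ is one-to-one near $R_0(x_0)$.

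**Corollary 2.** *Under Assumptions 1 and 2, $\kappa=d_0$. For $L\ge L_0$, we have $\Phi_{d_0}(L)=0$ and*
$$\Phi_k(L)\asymp L^{-k},\qquad 1\le k<d_0 .$$

### 3.3. Minimax risk

Write $\beta=l+a$ with $l$ an integer and $a\in(0,1]$. The Hölder class $\mathcal H^\beta(B)$ on a unit cube consists of the functions whose derivatives of order at most $l$ are bounded by $B$, and whose derivatives of order $l$ are $a$-Hölder with constant $B$.

Let $\mathcal P$ be the set of laws under which $X$ is uniform and $p_x(y)=g(y\mid R_0(x))$, where

- $R_0:\mathcal X\to[0,1]^{d_0}$ has components in $\mathcal H^\beta(B)$ and $R_0(X)$ is uniform;
- $g\in\mathcal H^\beta(B)$ is a conditional density with $g\ge1/B$.

Both $R_0$ and $g$ are unknown. This is Assumption 3 of Zheng, Lin and Huang (2022), with uniform design. Define
$$\mathfrak M_k(n,L)=\inf_{\hat R}\ \sup_{P\in\mathcal P}\ \mathbb E\,\mathcal E(\hat R),$$
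where $\hat R$ ranges over all estimators with values in $\mathcal R_k(L)$ based on $n$ independent observations.

**Theorem 3.3 (Minimax risk).** *Let $\beta\ge1$, $B\ge2$ and $d_Y+d_0\le d_X$. For all $n\ge1$ and $L\ge B\sqrt{d_0d_X}$,*
$$\mathfrak M_k(n,L)\asymp\begin{cases}L^{-k},&1\le k<d_0,\\[2pt] L^{-d_0}\,n^{-2\beta/(2\beta+d_X)},&k=d_0.\end{cases}$$
*The constants depend only on $\beta,B,\lambda$ and the dimensions.*

**Remark 1.** The exponent of $n$ is the classical one (Stone, 1982). The theorem says that the effects of $n$ and $L$ multiply, however large $L$ is compared with $n$. In the rate, doubling $L$ has the same effect as multiplying $n$ by $2^{d_0(2\beta+d_X)/(2\beta)}$. Without a Lipschitz bound, the minimax risk is zero for every $n$. Excess risk bounds for different methods therefore cannot be compared without reference to the regularity of the learned maps.

**Remark 2.** The results are unchanged if mutual information is replaced by $f$-mutual information with $f''$ continuous and positive on $(0,\infty)$, apart from the constants. The Taylor expansion that proves Lemma 2.1 shows that all these information losses are comparable under Assumption 1.

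## 4. A high-level description of the proofs

### 4.1. Amplifying one coordinate

Partition $\mathcal X$ into small cells $E_1,\dots,E_N$, and let $\pi_a$ be the probability of $E_a$ given $F(X)$. Cut the $i$th axis of the representation into very short periods. Rescale a period to $[0,1)$ and divide it into intervals $J_a$ of lengths $\pi_a$. For inputs in $E_a$, rearrange each period monotonically so that the uniform density becomes
$$w_a=q+(1-q)\,\mathbf 1_{J_a}/\pi_a,\qquad q=1/K.\tag{4.1}$$
Since $w_a\ge q$, the rearrangement has slope at most $K$. Direct calculation gives
$$\sum_a\pi_aw_a=1,\qquad\int_0^1w_aw_{a'}=\tau_K\quad(a\ne a'),\qquad\int_0^1w_a^2\le1/\pi_a.\tag{4.2}$$
The first identity preserves the law of the representation. The second multiplies the collision probabilities by $\tau_K$.

**Lemma 4.1.** *Let $1/B\le p_X\le B$ and $1\le i\le k<d_X$. Let $F:\mathcal X\to\mathbb R^k$ be Lipschitz with $\rho_F\in L_2$, and let $E_1,\dots,E_N$ be a Borel partition of $\mathcal X$. For every $K\ge1$ and $\varepsilon\in(0,1)$ there is a Lipschitz map $R$ such that:*

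*(a) $\|R-F\|_\infty\le\varepsilon$, and $\|DR-M\,DF\|\le\varepsilon$ almost everywhere, where $M(x)$ is diagonal with $i$th entry in $[0,K]$ and all other diagonal entries equal to $1$;*

*(b) $\|\rho_R-\rho_F\|_2\le\varepsilon$;*

*(c) $|\Lambda_R(E_a\times E_{a'})-\tau_K\Lambda_F(E_a\times E_{a'})|\le\varepsilon$ for all $a\ne a'$.*

When the lemma is applied once to each coordinate, the $k$ gains multiply. The costs do not, because they affect different rows of the derivative.

Allotting intervals according to posterior probabilities is the idea of posterior matching (Shayevitz and Feder, 2011). Adding oscillations one direction at a time, at separated scales, goes back to Nash (1954).

### 4.2. A collision inequality

Give $\Theta=S^k\times[0,1]\subset\mathbb R^{k+2}$ the Euclidean distance and the surface measure $\mathrm{vol}$. A *crossing* is a compact connected set $Z\subset\Theta$ that meets both ends of $\Theta$. Its $r$-neighborhood in $\Theta$ is denoted by $Z_r$.

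Let $\sigma:\Theta\to\mathcal X$ be Lipschitz, and suppose that the closed $b$-neighborhood of its range lies in $\mathcal X$, where $b>0$. We call $\tilde\sigma$ a *perturbation* of $\sigma$ if $\tilde\sigma-\sigma$ is bounded by $b$ and is $b$-Lipschitz.

**Lemma 4.2 (Collision inequality).** *Let $p_X\ge1/B$ and let $A\subset\mathcal X^2$ be closed. Suppose there are $c_0,r_0>0$ such that, for every perturbation $\tilde\sigma$, every crossing $Z$ and every $r\le r_0$,*
$$\mathrm{vol}\{(\theta,t)\in Z_r:\ (\tilde\sigma(\theta,t),\tilde\sigma(-\theta,t))\in A\}\ge c_0r^k.\tag{4.3}$$
*Then for all $L\ge1$ and $R\in\mathcal R_k(L)$,*
$$\Lambda_R(A)+\mathbb D_{\rm KL}(P_R\,\|\,\gamma_U)\ge c\,c_0L^{-k},$$
*where $c>0$ depends only on $\sigma,b,B,k$ and $d_X$.*

Topology forces $R$ to identify antipodal points along a crossing. The Lipschitz bound turns these exact coincidences into near-coincidences of positive probability. A bound on the density of $R(X)$ turns near-coincidences into collisions. Any failure of this density bound is charged to the Kullback–Leibler term.

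### 4.3. Where an estimator can place its collisions

For Theorem 3.3 we use a hypercube of local perturbations, as in Assouad's method (Tsybakov, 2009). The usual argument does not suffice, because the estimator chooses its collision measure after seeing the data. It could put all its collisions in the few cells where the data happen to be very informative. A Peierls counting argument shows that every long chain of cells has many uninformative members. Lemma 4.2 then forces collisions of mass $cL^{-d_0}$ in those cells, or a penalty of the same order.

## 5. Determination of the intrinsic dimension

Among measurable maps, a one-dimensional USR always exists, by the isomorphism theorem for atomless probability spaces. Corollary 2 shows that a Lipschitz bound, together with the uniformity penalty, restores $d_0$ as the first dimension at which the population criterion saturates.

The gap is small, however. Under Assumptions 1 and 2, with $L>2L_0$, the relative loss $\Phi_k(L)/\mathbb I(Y;X)$ is at most $\eta$ for every $k\le d_0$ with
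$$k\ge\frac{\log(B^2/\eta)}{\log(L/2L_0)}.$$
A fixed tolerance therefore accepts $k=1$ once $L$ is large. To reject $d_0-1\ge1$, the tolerance must be $O(L^{-(d_0-1)})$. At the population level, a small multiple of this quantity rejects every $k<d_0$.

Zheng, Lin and Huang (2022) use optimal transport to turn a sufficient representation with a density into a USR of the same dimension. For Lipschitz representations this step can fail badly.

**Theorem 5.1.** *For every $r\ge2$ there is a law satisfying Assumption 1, with $X$ uniform on $[0,1]^{2r+1}$ and $d_Y=1$, such that:*

*(a) there is a Lipschitz sufficient representation of dimension $r+1$ with an absolutely continuous distribution;*

*(b) the smallest dimension of a Lipschitz USR is $2r$, and $\Phi_k(L)\asymp L^{-k}$ for all $k<2r$ and $L\ge1$.*

The example is modeled on the product of $r$ triods, which does not embed in $\mathbb R^{2r-1}$; see Skopenkov (2003). Sufficiency ignores null sets, which is why the obstruction disappears in (a). Uniformization brings it back.

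## 6. Conclusion

The excess risk of sufficient representation learning scales as $L^{-k}$, whether the loss comes from too few coordinates or from too few observations. The upper bound can be achieved by post-processing a given uniformized representation, and the lower bound holds for every decoder.

Several questions remain open. Theorem 3.3 takes the design distribution as known and assumes $d_Y+d_0\le d_X$. The constants in our lower bounds depend on the dimensions. Finally, amplification stores information at fine scales. We do not bound the size of the networks, and we do not claim that the extra information can be extracted from the original $n$ observations.

# Supplementary Material

Below, $c$ and $C$ denote positive constants that may change from line to line. The $N(0,s^2I)$ density is $\phi_s$. For a bounded Borel map $G$ we write
$$\rho^s_{G,E}(z)=\mathbb E\big[\mathbf 1_E(X)\,\phi_s(z-G(X))\big].$$

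## Appendix A. Proof of Lemma 2.1

The conditional density of $Y$ given $R(X)$ is the average $\bar p$ of $p_x$ over the conditional law of $X$. It takes values in $[1/B,B]$. For $u,v$ in this interval, Taylor's formula gives
$$(u-v)^2/(2B)\le u\log(u/v)-u+v\le B(u-v)^2/2 .$$
Take $u=p_x(y)$ and $v=\bar p(y)$, integrate in $y$, and average over $x$. The middle term becomes $\mathbb I(Y;X\mid R(X))$. The mean of $\|p_x-\bar p\|_2^2$ is a mean conditional variance, so it equals $\frac12\int\|p_x-p_{x'}\|_2^2\,d\Lambda_R$. ∎

## Appendix B. Proof of main results

### Proof of Lemma 4.1

Let $\Omega$ be a cube containing the $1$-neighborhood of $F(\mathcal X)$. On $\Omega$, the $L_1$ norm is at most a fixed multiple of the $L_2$ norm. Fix a small $\varepsilon_1>0$. The constants in $O(\varepsilon_1)$ below depend only on $F$, $p_X$ and $N$. We use repeatedly that, for $f\in L_1$ and bounded $1$-periodic $w$,
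$$\int f(z)\,w(z_i/\delta)\,dz\to\int f\cdot\int_0^1w\qquad(\delta\to0).\tag{B.1}$$

*Step 1: target densities.* There are a finite partition of $\Omega$ into cubes $Q$ and strictly positive probability vectors $(\pi_{Q,a})_{a\le N}$ such that
$$\sum_Q\int_Q\frac{(\rho_{F,E_a}-\pi_{Q,a}\rho_F)^2}{\pi_{Q,a}}\le\varepsilon_1^2\qquad\text{for all }a.\tag{B.2}$$
To see this, let $\pi_a=\rho_{F,E_a}/\rho_F$, with $\pi_a=1/N$ where $\rho_F=0$. Let $\pi_{Q,a}$ be the average of $(1-\varsigma)\pi_a+\varsigma/N$ over $Q$. As the mesh tends to zero, dominated convergence shows that the left side of (B.2) has a limit of at most $N\varsigma\|\rho_F\|_2^2$. So it suffices to take $\varsigma$ small, and then the mesh small.

Define $w_{Q,a}$ by (4.1) from the vector $(\pi_{Q,a})_a$, and extend it periodically. Put
$$f_a^\delta(z)=\rho_F(z)\,\pi_{Q,a}\,w_{Q,a}(z_i/\delta),\qquad z\in Q.$$
By (4.2), $\sum_af_a^\delta=\rho_F$. By (4.2) and (B.1), for $a\ne a'$,
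$$\int\frac{f_a^\delta f_{a'}^\delta}{\rho_F}\to\tau_K\sum_Q\pi_{Q,a}\pi_{Q,a'}\int_Q\rho_F .$$
For any $R$ with a density,
$$\Lambda_R(E_a\times E_{a'})=\int\frac{\rho_{R,E_a}\,\rho_{R,E_{a'}}}{\sum_l\rho_{R,E_l}}.$$
The function $t_at_{a'}/\sum_lt_l$ is $1$-Lipschitz for the $\ell_1$ norm on the positive orthant. Hence, by (B.2), the limit above equals $\tau_K\Lambda_F(E_a\times E_{a'})+O(\varepsilon_1)$. It is therefore enough to construct, for all small $\delta$, a map $R$ satisfying (a) and
$$\|\rho_{R,E_a}-f_a^\delta\|_2=O(\varepsilon_1)\qquad\text{for all }a.\tag{B.3}$$

*Step 2: the rearranged map.* Choose $\eta>0$ so that each one-dimensional convolution $\tilde w_{Q,a}=w_{Q,a}*\phi_\eta$ is within $\varepsilon_1$ of $w_{Q,a}$ in $L_2(0,1)$. We will take $s=\eta\delta$. There is a constant $C_\eta$, independent of $\delta$, with
$$\phi_s(z-u)\le C_\eta\,\phi_{2s}(z-u')\qquad\text{whenever }|u-u'|\le\delta.\tag{B.4}$$

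Choose compact sets $E'_{Q,a}\subset E_a\cap F^{-1}(Q)$ whose union has a complement $E_0$ satisfying
$$\Big(C_\eta+\max_{Q,a}\|w_{Q,a}\|_\infty\Big)\|\rho_{F,E_0}\|_2\le\varepsilon_1.\tag{B.5}$$
This is possible by inner regularity, because $\rho_{F,E_0}\le\rho_F\in L_2$ and $\int\rho_{F,E_0}=P(X\in E_0)$. The compact sets are disjoint, so there is a Lipschitz partition of unity $(\chi_{Q,a})$ on $\mathcal X$ with $\chi_{Q,a}=1$ on $E'_{Q,a}$.

Let $t_{Q,a}$ be the inverse of $u\mapsto\int_0^uw_{Q,a}$. It is increasing, piecewise linear and $K$-Lipschitz, and it fixes the integers. Set $G_l=F_l$ for $l\ne i$, and
$$G_i(x)=\sum_{Q,a}\chi_{Q,a}(x)\,\delta\,t_{Q,a}(F_i(x)/\delta).$$
Each function $\delta\,t_{Q,a}(F_i/\delta)$ is within $\delta$ of $F_i$, and $\sum\nabla\chi_{Q,a}=0$. Hence
$$\|G-F\|_\infty\le\delta,\qquad\nabla G_i=m\,\nabla F_i+O(\delta)\ \text{ a.e.},\qquad0\le m\le K.\tag{B.6}$$

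*Step 3: its smoothed densities.* On $E'_{Q,a}$ we have $G=T\circ F$, where $T$ replaces $z_i$ by $\delta\,t_{Q,a}(z_i/\delta)$. The map $T$ sends a density $f$ to $f(T^{-1}z)\,w_{Q,a}(z_i/\delta)$. The linear operators
$$f\mapsto\big[(f\circ T^{-1})\,w_{Q,a}(z_i/\delta)\big]*\phi_s-f\,\tilde w_{Q,a}(z_i/\delta)$$
are bounded on $L_2$, uniformly in $\delta$. As $\delta\to0$ they tend to zero at every continuous compactly supported $f$, and hence at every $f\in L_2$.

By (B.4) and (B.5), the contribution of $E_0$ to $\rho^s_{G,E_a}$ has norm at most $\varepsilon_1$. Thus $\rho^s_{G,E_a}$ is within $\varepsilon_1+o(1)$ of
$$\sum_Q\rho_{F,E'_{Q,a}}(z)\,\tilde w_{Q,a}(z_i/\delta).$$
Three successive replacements turn this sum into $f_a^\delta$.

- Replacing $\rho_{F,E'_{Q,a}}$ by $\mathbf 1_Q\rho_{F,E_a}$ costs at most $\varepsilon_1$, by (B.5).
- Replacing $\tilde w_{Q,a}$ by $w_{Q,a}$ costs at most $\varepsilon_1\|\rho_F\|_2+o(1)$, by (B.1).
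- Replacing $\rho_{F,E_a}$ by $\pi_{Q,a}\rho_F$ costs at most $\varepsilon_1+o(1)$, by (B.1), (B.2) and the last bound in (4.2).

Hence $\|\rho^s_{G,E_a}-f_a^\delta\|_2=O(\varepsilon_1)$ for small $\delta$.

Finally, apply Lemma C.1 to $G$ with tolerance $\min(\varepsilon_1,\varepsilon/2)$, and put $R=G+W$. For small $\delta$ this gives (B.3), and (B.6) gives (a). ∎

### Proofs of Theorem 3.1 and Corollary 1

Fix a finite partition $(E_a)$ and apply Lemma 4.1 successively for $i=1,\dots,k$. The resulting map satisfies
$$DR=\mathrm{diag}(m_1,\dots,m_k)\,DF+O(\varepsilon),\qquad0\le m_i\le K .$$
Since $\mathcal X$ is convex, $R$ is $(KL_0+O(\varepsilon))$-Lipschitz. Moreover, $\|R-F\|_\infty$ and $\|\rho_R-\rho_F\|_2$ are $O(\varepsilon)$, and
$$\Lambda_R(E_a\times E_{a'})=\tau_K^k\Lambda_F(E_a\times E_{a'})+O(\varepsilon),\qquad a\ne a'.$$

We next make $R$ piecewise linear. Take $s$ so small that Lemma C.1 applies with tolerance $\varepsilon$ and each $\rho^s_{R,E_a}=\rho_{R,E_a}*\phi_s$ is within $\varepsilon$ of $\rho_{R,E_a}$. By mollifying and then interpolating, choose a piecewise linear $G$ with $\mathrm{Lip}(G)\le\mathrm{Lip}(R)+\varepsilon$ and $\|G-R\|_\infty\le\varepsilon$. Take $G$ so close to $R$ that $\|\rho^s_{G,E_a}-\rho^s_{R,E_a}\|_2\le\varepsilon$ for all $a$. The map $G+W$ of Lemma C.1 then has all the properties above. Every continuous piecewise linear map is computed by a ReLU network (Arora et al., 2018).

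Both $\Lambda_R$ and $\tau_K^k\Lambda_F+(1-\tau_K^k)\Lambda_{\rm id}$ have first marginal $P_X$. Their values on the diagonal blocks $E_a\times E_a$ therefore also agree in the limit $\varepsilon\to0$. Letting the diameters of the cells tend to zero, with $\varepsilon$ sufficiently small at each stage, gives weak convergence.

Finally, contract the values toward the center of $[0,1]^k$ by a factor $1-o(1)$, so that the maps belong to $\mathcal R_k(KL_0)$. This leaves their collision measures unchanged and preserves the other two convergences. Theorem 3.1 follows.

If $P_F=\gamma_U$, then $\mathbb D_{\rm KL}(P_{R_j}\|\gamma_U)\le\|\rho_{R_j}-\rho_F\|_2^2\to0$. The function $\|p_x-p_{x'}\|_2^2$ is continuous and vanishes on the diagonal. Corollary 1 thus follows by applying Lemma 2.1 to $R_j$ and to $F$. The uniformity holds because weak convergence is uniform over bounded equicontinuous families. ∎

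### Proof of Lemma 4.2

We may assume that the divergence is finite, so that $\rho_R$ exists. Write $\mathbb B(z,r)$ for an open ball in $\mathbb R^k$ and $v_r$ for its volume.

*Step 1: reduction to a bounded density.* We use a decomposition of Calderón–Zygmund type. The set
$$\mathcal G=\{z\in\mathbb R^k:\ P_R(\mathbb B(z,r))\le4v_r\text{ for all }r>0\}$$
is closed. Every $z\notin\mathcal G$ is the center of a ball $\mathbb B$ of volume less than $1/4$ with $P_R(\mathbb B)\le2\int_{\mathbb B}(\rho_R-2)_+$. The Besicovitch covering theorem and the inequality $u\log u-u+1\ge(\log2)(u-2)_+$ give
$$P_R(\mathcal G^c)\le C\,\mathbb D_{\rm KL}(P_R\,\|\,\gamma_U).\tag{B.7}$$

Let $D(z)=\mathrm{dist}(z,\mathcal G)$. Since the balls above have bounded radius and meet $[0,1]^k$, the function $D$ is bounded by a constant depending on $k$. Let $V$ be uniform on $\mathbb B(0,1/2)$ and independent of $X$, and define
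$$\tilde R(x,v)=R(x)+D(R(x))\,v .$$
This map is $CL$-Lipschitz. We have $\tilde R\in\mathcal G$ exactly when $R\in\mathcal G$, and in that case $\tilde R=R$.

The density $\tilde\rho$ of $\tilde R(X,V)$ is at most $4$ almost everywhere on $\mathcal G$. Let $z'\notin\mathcal G$, and let $z^*$ be a nearest point of $\mathcal G$. A value $z$ of $R$ contributes to $\tilde\rho(z')$ only if $|z-z'|<D(z)/2$. In that case
$$D(z')/3<D(z)/2<D(z'),\qquad z\in\mathbb B(z^*,2D(z')).$$
Therefore $\tilde\rho(z')\le4v_{2D(z')}/v_{D(z')/3}=4\cdot6^k$.

Let $\mu_z$ be the law of $X$ given $\tilde R(X,V)=z$, and put $\tilde\Lambda=\int\mu_z^{\otimes2}\,\tilde\rho(z)\,dz$. On $\mathcal G$, the law $\mu_z$ is also that of $X$ given $R(X)=z$. Hence
$$\tilde\Lambda(A)\le\Lambda_R(A)+P_R(\mathcal G^c).\tag{B.8}$$

*Step 2: near-coincidences.* Let the vector $U\in\mathbb R^{d_X+k}$ and the matrix $\Gamma\in\mathbb R^{(d_X+k)\times(k+1)}$ have independent entries, uniform on $[-1,1]$. Put
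$$\Sigma(\theta,t)=(\sigma(\theta,t),0)+b'(U+\Gamma\theta).$$
Choose $b'>0$ so small that the first $d_X$ coordinates always form a perturbation of $\sigma$ and the last $k$ always lie in $\mathbb B(0,1/2)$.

The map $f(\theta,t)=\tilde R(\Sigma(\theta,t))-\tilde R(\Sigma(-\theta,t))$ is odd in $\theta$ and $CL$-Lipschitz. By Lemma C.2 it vanishes on a crossing $Z$, so $|f|<\varepsilon$ on $Z_{\varepsilon/(2CL)}$. Consider the set of $(\theta,t)$ at which $|f|<\varepsilon$ and the $\mathcal X$-components of $\Sigma(\theta,t)$ and $\Sigma(-\theta,t)$ form a pair in $A$. By (4.3), for small $\varepsilon$ this set has volume at least $c\,c_0(\varepsilon/L)^k$, for every realization of $(U,\Gamma)$.

For fixed $(\theta,t)$, the pair $(\Sigma(\theta,t),\Sigma(-\theta,t))$ is an invertible affine function of $(U,\Gamma\theta)$. Its density is therefore bounded by a constant. The density of two independent copies $(X_1,V_1)$, $(X_2,V_2)$ of $(X,V)$ is bounded below on $(\mathcal X\times\mathbb B(0,1/2))^2$. Define
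$$m_\varepsilon(\cdot)=v_\varepsilon^{-1}P\big\{(X_1,X_2)\in\cdot,\ |\tilde R(X_1,V_1)-\tilde R(X_2,V_2)|<\varepsilon\big\}.$$
Taking expectations and using Fubini's theorem, we obtain
$$m_\varepsilon(A)\ge c\,c_0L^{-k}\qquad\text{for all small }\varepsilon.\tag{B.9}$$

*Step 3: the limit.* For continuous $\psi$ on $\mathcal X$, put $\rho_\psi(z)=\tilde\rho(z)\int\psi\,d\mu_z$, which belongs to $L_2$. Then
$$\int\psi_1(x)\psi_2(x')\,dm_\varepsilon=\big\langle\rho_{\psi_1},\ \rho_{\psi_2}*v_\varepsilon^{-1}\mathbf 1_{\mathbb B(0,\varepsilon)}\big\rangle\to\langle\rho_{\psi_1},\rho_{\psi_2}\rangle .$$
By the Stone–Weierstrass theorem, $m_\varepsilon$ converges weakly to $\int\mu_z^{\otimes2}\tilde\rho(z)^2dz$, which is at most $4\cdot6^k\tilde\Lambda$. Since $A$ is closed, (B.9) gives $\tilde\Lambda(A)\ge c\,c_0L^{-k}$. Combining this with (B.7) and (B.8) proves the lemma. ∎

### Proofs of Theorem 3.2 and Corollary 2

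Restrict the map in Definition 1 to a subsphere $S^k$. Since $x\mapsto p_x$ is uniformly continuous, we can approximate this restriction by a Lipschitz map $\sigma_0$ into the interior of $\mathcal X$ that still separates antipodes. Put $\sigma(\theta,t)=\sigma_0(\theta)$.

For small $b,\Delta>0$, all antipodal pairs of all perturbations lie in the closed set $A=\{(x,x'):\|p_x-p_{x'}\|_2\ge\Delta\}$. A crossing meets every slice $S^k\times\{t\}$, so $\mathrm{vol}(Z_r)\ge cr^k$ for $r\le1$. Thus (4.3) holds, and Lemmas 2.1 and 4.2 give
$$\mathcal E(R)\ge\frac{\Delta^2}{4B}\Lambda_R(A)+\lambda\,\mathbb D_{\rm KL}(P_R\,\|\,\gamma_U)\ge cL^{-k}.$$
The upper bound is Corollary 1 with $K=L/L_0$, since $\mathcal E(F)\le\mathbb I(Y;X)$.

Under Assumption 2, choose a $d_0$-dimensional subspace on which $DR_0(x_0)$ is injective. A small sphere centered at $x_0$ and parallel to this subspace separates antipodes, so $\kappa\ge d_0$. Since $\mathcal E(R_0)=0$, the lower bound just proved excludes $\kappa>d_0$. For $k<d_0$, the first $k$ components of $R_0$ serve as $F$. ∎

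### Proof of Theorem 3.3

Every law in $\mathcal P$ satisfies Assumption 1, and the maps $x\mapsto p_x$ are uniformly Lipschitz. Every admissible $R_0$ is $L_0$-Lipschitz with $L_0=B\sqrt{d_0d_X}$.

**The case $k<d_0$.** Apply Corollary 1 to a coordinate projection, and use $\mathbb I(Y;X)\le2\log B$. This gives the upper bound without any data. For the lower bound, let $R_0$ be the projection on the first $d_0$ coordinates and let
$$g(y\mid r)=1+c\sum_{l\le d_0}r_l\cos(2\pi ly_1).$$
For small $c$ this law belongs to $\mathcal P$, and Corollary 2 applies.

**Upper bound for $k=d_0$.** A Hölder ball on a $d$-dimensional cube has sup-norm entropy $O(\varepsilon^{-d/\beta})$ (Kolmogorov and Tikhomirov, 1961). Put $\varepsilon_n=n^{-\beta/(2\beta+d_X)}$. Since the links are Lipschitz and $d_Y+d_0\le d_X$, the joint densities in $\mathcal P$ have a sup-norm $\varepsilon_n$-net $\mathcal N\subset\mathcal P$ with $\log|\mathcal N|\le Cn\varepsilon_n^2$.

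Let $\hat f(x,y)=\hat g(y\mid\hat F(x))$ maximize the likelihood over $\mathcal N$, and let $f_0$ be the true density. We recall a standard argument (Zhang, 2006). With $\alpha(f)=\int\sqrt{ff_0}$, summation over $\mathcal N$ gives
$$\mathbb E\Big[\alpha(\hat f)^{-n}\prod_{i\le n}\sqrt{\hat f/f_0}\,(X_i,Y_i)\Big]\le|\mathcal N| .$$
Jensen's inequality and the definition of $\hat f$ yield
$$-\mathbb E\log\alpha(\hat f)\le\frac{\log|\mathcal N|}n+\frac12\min_{f\in\mathcal N}\mathbb D_{\rm KL}(f_0\|f)\le C\varepsilon_n^2 .$$
All densities lie in $[1/B,B]$, so $\mathbb D_{\rm KL}(f_0\|\hat f)\le-C\log\alpha(\hat f)$. The map $\hat F$ has an exactly uniform law. Among all links, the true conditional density of $Y$ given $\hat F(X)$ minimizes the divergence. Hence $\mathcal E(\hat F)\le\mathbb D_{\rm KL}(f_0\|\hat f)$, and $\mathbb E\,\mathcal E(\hat F)\le C\varepsilon_n^2$.

For each of the finitely many possible values $F$ of $\hat F$, Corollary 1 provides $R_F\in\mathcal R_{d_0}(L)$ such that, for all $P\in\mathcal P$,
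$$\mathcal E(R_F)\le B^2(2L_0/L)^{d_0}\mathcal E(F)+L^{-d_0}\varepsilon_n^2 .$$
The estimator $R_{\hat F}$ attains the stated rate.

**Lower bound for $k=d_0$.** The minimax risk is nonincreasing in $n$, so we may assume that $n$ exceeds a constant independent of $L$. Write $d=d_X>k$ and $h=n^{-1/(2\beta+d)}$.

*Step 1: a family of exactly uniformized maps.* Let $\psi$ be smooth, supported in $[-3,3]^d$ and equal to $1$ on $[-2,2]^d$, with integral zero along every line parallel to the last axis. Call $j\in\mathbb Z^d$ a *site* if $hj\in[1/8,7/8]^d$. For signs $\omega=(\omega_j)$ and a small constant $c_1>0$, put
$$u_\omega(t)=c_1h^\beta\sum_j\omega_j\,\psi(t/h-j),\qquad S_\omega(t)=(t_1+u_\omega(t),t_2,\dots,t_d).$$
For small $c_1$ we have $|\partial_1u_\omega|\le1/2$ and $|u_\omega|\le h/2$, and $S_\omega$ is a diffeomorphism of $\mathcal X$. Let $R_\omega=(r_\omega,x_2,\dots,x_k)$ consist of the first $k$ components of $S_\omega^{-1}$.

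The vector $S_\omega^{-1}(X)$ has density $1+\partial_1u_\omega$, whose integral over $t_d$ is $1$. Hence $R_\omega(X)$ is uniform. Rescaling by $h$ and differentiating the inverse gives
$$|\partial^{\nu}(r_\omega-x_1)|\le C_\nu c_1h^{\beta-|\nu|}$$
for every multi-index $\nu$. So the components of $R_\omega$ lie in $\mathcal H^\beta(2)$ for small $c_1$.

Use the link $g(y\mid r)=1+\frac12r_1(y_1-\frac12)$, which belongs to $\mathcal H^\beta(2)$ and is at least $3/4$. The resulting laws $P_\omega$ belong to $\mathcal P$, and
$$\|p_x-p_{x'}\|_2^2=\Delta_\omega(x,x')^2/48,\qquad\Delta_\omega(x,x')=r_\omega(x)-r_\omega(x').$$

Let $\omega^j$ be $\omega$ with the $j$th sign reversed, and let $Q_j(a)=\{x:|x/h-j|_\infty\le a\}$. Subtracting the equations that define $r_\omega(x)$ and $r_{\omega^j}(x)$ shows that $|r_\omega(x)-r_{\omega^j}(x)|$ lies between $2/3$ and $2$ times $2c_1h^\beta|\psi(S_{\omega^j}^{-1}(x)/h-j)|$. Consequently,
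$$c_1h^\beta\,\mathbf 1_{Q_j(1)}\le|r_\omega-r_{\omega^j}|\le Cc_1h^\beta\,\mathbf 1_{Q_j(4)}.\tag{B.10}$$

*Step 2: percolation.* Draw $\omega$ uniformly, and draw the data from $P_\omega$. Let $\ell_j$ be the likelihood ratio of $\omega^j$ to $\omega$. Call $j$ *open* if $\ell_j\ge1/2$, and *closed* otherwise.

Since $nh^d=h^{-2\beta}$, Chernoff's bound shows that, with probability tending to one, every $Q_j(4)$ contains at most $2\cdot8^dh^{-2\beta}$ design points. Condition on such a design and on $\omega$. Then $\ell_j$ has mean $1$, and by (B.10) its variance is at most
$$(1+Cc_1^2h^{2\beta})^{2\cdot8^dh^{-2\beta}}-1\le Cc_1^2 .$$
Thus each site is closed with probability at most $Cc_1^2$. Sites that are congruent modulo $9$ have disjoint cubes $Q_j(4)$, so their states are independent.

A *path* is a sequence of distinct sites in which consecutive sites are at $\ell_\infty$ distance one. Let $m=\lfloor1/(10h)\rfloor$. Let $\mathcal O$ be the event that every path of $m$ sites has at least $m/2$ open sites. There are at most $Ch^{-d}3^{dm}$ such paths, and each has $2^m$ subsets. Any $m/2$ sites include at least $m/(2\cdot9^d)$ that are congruent modulo $9$. The conditional probability that $\mathcal O$ fails is therefore at most
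$$Ch^{-d}\,(2\cdot3^d)^m\,(Cc_1^2)^{m/(2\cdot9^d)}.$$
Fix $c_1$ so small that this tends to zero. Then $P(\mathcal O)\ge1/2$ for large $n$.

*Step 3: collisions at open sites.* Let $O$ be the union of the cubes $Q_j(1)$ over the open sites, and put
$$A_O=\{(x,x')\in\mathcal X^2:\ x\in O,\ |x-x'|\ge1/20\}.$$
We claim that on $\mathcal O$, every $R\in\mathcal R_k(L)$ satisfies
$$\Lambda_R(A_O)+\mathbb D_{\rm KL}(P_R\,\|\,\gamma_U)\ge cL^{-k},\tag{B.11}$$
with $c$ independent of $n$.

Regard $S^k$ as a subset of $\mathbb R^d$, and let $x^\circ$ be the center of $\mathcal X$. Take $b=0.01$ and
$$\sigma(\theta,t)=x^\circ+(0.3t-0.15)e_1+0.05\,\theta .$$
Every perturbation $\tilde\sigma$ is $1$-Lipschitz, takes values in $[1/4,3/4]^d$, and keeps antipodes at distance at least $0.08$. Its first component is at most $0.41$ when $t=0$ and at least $0.59$ when $t=1$.

Let $Z$ be a crossing. Since $\tilde\sigma(Z)$ is connected, the sites $j$ for which $Q_j(1/2)$ meets $\tilde\sigma(Z)$ contain a path of $m$ sites. On $\mathcal O$, at least $m/(2\cdot3^d)$ of these are open and congruent modulo $3$, so their cubes $Q_j(1)$ are disjoint.

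For each such $j$, pick $\zeta_j\in Z$ with $\tilde\sigma(\zeta_j)\in Q_j(1/2)$. The ball of radius $h/2$ around $\zeta_j$ in $\Theta$ is mapped into $Q_j(1)$. In particular, these balls are disjoint.

Let $r\le h/4$. As $Z$ is connected and has diameter at least one, it contains points at distances $0,2r,4r,\dots$ from $\zeta_j$, up to $h/4$. The open $r$-balls around these points are disjoint, and they lie both in $Z_r$ and in the ball of radius $h/2$. There are at least $h/(8r)$ of them, each of volume at least $cr^{k+1}$. The left side of (4.3), with $A=A_O$, is therefore at least $c\,mh\,r^k\ge c_0r^k$. Lemma 4.2 gives (B.11).

*Step 4: the Bayes risk.* Fix the data and let $\Pi$ be the posterior law of $\omega$. Suppose that $x\in Q_j(1)$ and $|x-x'|\ge1/20$. For large $n$ we have $x'\notin Q_j(4)$, so (B.10) gives $\Delta_\omega^2+\Delta_{\omega^j}^2\ge c_1^2h^{2\beta}/2$ at $(x,x')$. Hence
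$$\mathbb E_\Pi\Delta_\omega^2\ge\frac12\sum_\omega\min\{\Pi(\omega),\Pi(\omega^j)\}\,(\Delta_\omega^2+\Delta_{\omega^j}^2)\ge\frac{c_1^2h^{2\beta}}8\,\Pi(j\text{ is open}).$$
Each $x$ belongs to at most $3^d$ cubes $Q_j(1)$. Thus, for all $(x,x')$,
$$\mathbb E_\Pi\Delta_\omega(x,x')^2\ge ch^{2\beta}\,\Pi\{(x,x')\in A_O\}.$$

Given the data, neither $\Lambda_{\hat R}$ nor $P_{\hat R}$ depends on $\omega$. Integrating against $\Lambda_{\hat R}$ and using Lemma 2.1 and (B.11), we find
$$\mathbb E_\Pi\,\mathcal E(\hat R)\ge ch^{2\beta}\,\mathbb E_\Pi\big[\Lambda_{\hat R}(A_O)+\mathbb D_{\rm KL}(P_{\hat R}\,\|\,\gamma_U)\big]\ge ch^{2\beta}L^{-k}\,\Pi(\mathcal O).$$
Averaging over the data gives a Bayes risk of at least $cL^{-d_0}n^{-2\beta/(2\beta+d_X)}$. ∎

### Proof of Theorem 5.1

For $u\in[-1/2,1/2]^2$, put $(a_1,a_2,a_3)=(u_1,u_2,0)$ and define $t(u)\in\mathbb R^3$ by
$$t_j(u)=\big(a_j-\max_{l\ne j}a_l\big)_+ .$$
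Center the first $2r$ coordinates of $x$, split them into $r$ pairs, and apply $t$ to each pair. This defines $V(x)\in\mathbb R^{3r}$. Let
$$p_x(y)=1+\frac1{2r}\sum_{j\le3r}V_j(x)\cos(2\pi jy).$$
Assumption 1 holds with $B=2$, and $p_x=p_{x'}$ exactly when $V(x)=V(x')$.

*Part (b).* A strict maximum of $(a_1,a_2,a_3)$ at $u$ is a strict minimum at $-u$. So $t(u)=t(-u)$ forces both vectors to vanish. The two largest and the two smallest of the $a_j$ then tie, and $u=0$. A sphere around the center of $\mathcal X$ in the first $2r$ coordinates therefore shows that $\kappa\ge2r$. These coordinates themselves form a USR, and Theorem 3.2 gives (b).

*Part (a).* For $J\in\{1,2,3\}^r$, let $\mathcal X_J$ be the closed convex set on which the index $J_l$ attains the maximum in the $l$th pair, for every $l$. On $\mathcal X_J$, the vector $V$ lies in an $r$-dimensional coordinate subspace $W_J$.

Choose an $(r+1)\times3r$ matrix $M$ in which any $r+1$ columns are independent. Then $M$ is injective on each $W_J$, and the sets $H_J=MW_J$ are distinct hyperplanes. Let $\nu_J$ be a unit normal to $H_J$, and let $D_J$ be the distance to $\bigcup_{J'\ne J}H_{J'}$. Define
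$$R(x)=MV(x)+\tfrac14\,x_{2r+1}\,D_J(MV(x))\,\nu_J,\qquad x\in\mathcal X_J .$$
The second term vanishes where two of the sets $\mathcal X_J$ meet. So $R$ is well defined and Lipschitz.

Given $X\in\mathcal X_J$, the vector $MV(X)$ has a density on $H_J$ and is independent of $X_{2r+1}$. Thus $D_J(MV(X))>0$ almost surely, and $R(X)$ has a density on $\mathbb R^{r+1}$. The distance from $R(X)$ to $H_J$ is at most $D_J/4$, while its distance to every other $H_{J'}$ is at least $3D_J/4$. Hence $R(X)$ almost surely determines $J$, then $MV(X)$ by orthogonal projection, and then $V(X)$. So $R$ is sufficient. ∎

## Appendix C. Supporting lemmas

The first lemma replaces independent Gaussian noise by a deterministic perturbation with a small Lipschitz constant. Its proof is the Fourier argument for occupation densities (Geman and Horowitz, 1980).

**Lemma C.1.** *Let $k<d_X$ and $p_X\le B$. Let $E_1,\dots,E_N$ be a Borel partition of $\mathcal X$, and let $\varepsilon>0$. There is $s_0>0$ with the following property. For every $s\le s_0$ and every bounded Borel map $G:\mathcal X\to\mathbb R^k$, there is a continuous piecewise linear map $W$ with $\|W\|_\infty+\mathrm{Lip}(W)\le\varepsilon$ such that $G(X)+W(X)$ has a density and*
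$$\|\rho_{G+W,E_a}-\rho^s_{G,E_a}\|_2\le\varepsilon\qquad\text{for all }a.$$

*Proof.* Let $\xi^0:\mathbb R^{d_X}\to\mathbb R^k$ have independent coordinates. Each is white noise convolved with a smooth function of unit $L_2$ norm supported in the ball of radius $1/2$. Let $\xi$ be the linear interpolant of $\xi^0$ on a standard triangulation of small mesh.

Viewed as a map into the square-integrable random variables, $\xi^0$ has bounded second derivatives. So $\xi$ converges to it uniformly and in Lipschitz norm as the mesh tends to zero. Hence, for all small meshes:

- $\xi(u)$ and $\xi(u')$ are independent when $|u-u'|>2$;
- each coordinate of $\xi(u)-\xi(u')$ has variance at least $c|u-u'|^2$ when $|u-u'|\le2$;
- the variance of each coordinate of $\xi(u)$ tends to $1$ with the mesh, uniformly in $u$.

Fix $\gamma\in(k/d_X,1)$ and put $W(x)=s\,\xi(x/s^\gamma)$. The $C^1$ norm of $\xi^0$ on a unit cube has moments of all orders. A union bound over $O(s^{-\gamma d_X})$ cubes gives $\|W\|_\infty+\mathrm{Lip}(W)=O_P(s^{(1-\gamma)/2})$, uniformly in the mesh.

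Let $\hat\mu_a(\zeta)=\int_{E_a}e^{\mathrm i\zeta\cdot(G+W)(x)}p_X(x)\,dx$. Put $u=(x-x')/s^\gamma$. The covariance of the exponentials at $x$ and $x'$ vanishes for $|u|>2$. Otherwise its modulus is at most $2\exp(-cs^2|\zeta|^2|u|^2)$. Since $k<d_X$,
$$\int\mathrm{Var}\,\hat\mu_a(\zeta)\,d\zeta\le Cs^{\gamma d_X-k}\int_{|u|\le2}|u|^{-k}\,du\le Cs^{\gamma d_X-k}.$$
The constant does not depend on $G$ or on the mesh.

The mean of $\hat\mu_a$ is the Fourier transform of a Gaussian mixture. For fixed $s$, this mixture converges to $\rho^s_{G,E_a}$ in $L_2$ as the mesh tends to zero. By Plancherel's theorem, $\rho_{G+W,E_a}$ exists almost surely, and its mean squared $L_2$ distance from the mixture is at most $Cs^{\gamma d_X-k}$.

Take $s$ small and then the mesh small. By Markov's inequality, all the required bounds hold with positive probability. ∎

The second lemma is a special case of the parametrized Borsuk–Ulam theorem (Schick et al., 2011). We include the standard argument.

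**Lemma C.2.** *If $f:\Theta\to\mathbb R^k$ is continuous and $f(-\theta,t)=-f(\theta,t)$, then the zero set of $f$ contains a crossing.*

*Proof.* Approximate $f$ uniformly by smooth maps that are odd in $\theta$. After adding $M\theta$ for a small generic matrix $M$, zero is a regular value on $\Theta$ and on both ends. The zero set, taken modulo $\theta\mapsto-\theta$, is then a compact one-dimensional manifold with boundary on the two ends.

A smooth odd map $S^k\to\mathbb R^k$ with regular value zero has an odd number of antipodal pairs of zeros. Indeed, a generic odd homotopy joins it to a linear projection, which has one such pair, and a compact one-dimensional manifold has an even number of boundary points.

Hence some arc of zeros joins the two ends. Lift this arc to $\Theta$, and take a subsequential Hausdorff limit as the approximations converge to $f$. The limit is a crossing on which $f$ vanishes. ∎
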